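\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\dist}{dist}

\title{On the effective depth of residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks are often described as ensembles of shallow models. We determine when this description is true for a typical network. Consider a normalized residual network with $n$ Gaussian blocks, branch scale $\lambda$, and an activation such as $\tanh$ or GELU, and let $T=n\lambda^2$. We prove that any ReLU network or ensemble of depth $k$ and total size $s$ that approximates it to a fixed accuracy satisfies $k\log s=\Omega(T)$. The bound holds at every width above a constant, on uniformly distributed inputs, and against arbitrary weights. It is optimal up to a constant factor at fixed width, and up to a logarithm at polynomial width. Thus the exponential advantage of depth, known for specially constructed networks, is already present at standard initialization. We also show that an ensemble whose members are arbitrary functions of a few blocks needs members with $\exp(\Theta(T))$ blocks, until this number reaches the order of $n$. The unraveled view with paths of bounded length is therefore valid exactly when $\lambda=O(1/\sqrt n)$. Finally, moving the normalization inside the branches makes the effective depth of a wide network at most logarithmic in $n$.
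\end{abstract}

\section{Introduction}

Skip connections \citep{he2016deep} made it possible to stack hundreds of layers, but they left it unclear how much of that depth is real. Veit et al.\ \citep{veit2016} proposed that a residual network acts as an ensemble of short paths. Dherin and Munn \citep{dherin2025} gave this picture a formula by expanding the network in powers of the scale $\lambda$ of its branches. They concluded that adding depth amounts to enlarging the ensemble. They also reported that their models improve as $\lambda$ grows to $1/\sqrt n$, where $n$ is the number of blocks, and fail to train beyond it.

An expansion at $\lambda=0$ cannot say whether the network is close to a shallow ensemble at the values of $\lambda$ that are used. Even if the expansion fails, some other shallow model might succeed. This leads to the question that we study: \emph{how deep must any model of reasonable size be in order to reproduce a typical residual network?} We call the answer the effective depth. Known depth separations do not settle the question, because they rely on hand-picked weights.

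We answer it for normalized residual networks with Gaussian weights. The answer depends on depth and scale only through $T=n\lambda^2$. Our contributions are the following:

\begin{itemize}
\item We prove an average-case exponential depth separation at finite width. Any approximation of depth $k$ needs $\exp(\Omega(T/k))$ neurons. For centered activations, smaller networks do essentially no better than the zero function; see Theorem~\ref{thm:main}(i).

\item We prove matching upper bounds. At fixed width the effective depth is $\Theta(1+T/\log n)$, and at any width it is $O(1+T)$; see Theorem~\ref{thm:main}(ii)--(iii) and Section~\ref{sec:scale}.

\item We show that the paths of any unraveled representation must have length exponential in $T$, until they contain a constant fraction of all blocks. This identifies $1/\sqrt n$ as the exact limit of the ensemble view; see Theorem~\ref{thm:paths}.

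\item We show that the position of the normalization changes the effective depth exponentially. At $\lambda=1$ it is $\Omega(n/\log n)$ for post-normalization and $O(\log n)$ for pre-normalization; see Section~\ref{sec:pre}.
\end{itemize}

Appendix~\ref{app:moments} contains two moment estimates, and Appendix~\ref{app:upper} constructs the shallow approximations.

\section{Related work}

\paragraph{Residual Networks as Ensembles.} The evidence in \citep{veit2016} comes from deleting blocks and measuring gradients along paths. The expansions of \citep{dherin2025,yan2026} show that interactions of order $k$ carry a factor $\lambda^k$ as $\lambda\to0$. They give no lower bounds. The scale $1/\sqrt n$ is known to be critical for the size of signals and gradients \citep{marion2022}, and \citep{chizat2025} describes training limits at large depth. Our networks have outputs of norm one, so the transition we find concerns the complexity of the function and involves no growth in its magnitude.

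\paragraph{The Role of Depth.} Two hidden layers represent every ReLU network if size is unlimited \citep{brunck2026}, so effective depth must be measured under a size budget. Telgarsky \citep{telgarsky2016} constructed deep networks that shallow ones cannot approximate without exponential size, and we use his method of counting linear pieces. Further constructions separate fixed depths \citep{eldan2016,safran2026}. Separations for almost all weights are known for exact representation by tensor networks \citep{cohen2016}. For targets of polynomial regularity, lower bounds against depth four and above face barriers from circuit complexity \citep{vardi2020}.

\paragraph{Random Networks.} Poole et al.\ \citep{poole2016} linked expressivity to chaos by a mean-field calculation, which \citep{yang2017} extended to residual networks. Our lower bound turns that idea into an approximation theorem. Growth of curve length does not suffice for this, because the oscillations could have small amplitude or occupy little of the domain. An infinite-width limit does not suffice either, because the competing network must be allowed to be much larger than the target. Random deep networks have also been studied through statistical-query hardness \citep{agarwal2021} and sensitivity to input noise \citep{jonasson2023}. In the other direction, random ReLU networks have few linear pieces \citep{hanin2019}, and random networks of small depth have low-degree approximations \citep{daniely2023}. Our use of a negative power of the distance between two trajectories comes from the theory of stochastic flows \citep{baxendale1988}.

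\paragraph{Normalization and Parallel Evaluation.} Normalization inside a branch damps the later blocks \citep{de2020}, and this has been blamed for the weak contribution of deep layers in language models \citep{sun2025}. Section~\ref{sec:pre} proves a representational form of that observation. Our upper bounds combine Picard iteration, which has been used to parallelize sampling \citep{shih2023}, with bit extraction \citep{bartlett1998} and arithmetic in threshold circuits \citep{reif1992,hesse2002}.

\section{The effective depth theorem}
\label{sec:main}

Let $N(y)=y/|y|$, with $N(0)$ a fixed unit vector. We study
\begin{equation}\label{eq:net}
f=\Phi_n\circ\dots\circ\Phi_1\circ N,\qquad \Phi_l(z)=N\big(z+\lambda F_l(z)\big),
\end{equation}
where
\begin{itemize}
\item the \emph{branches} are $F_l(z)=U_l\,\sigma(V_lz)/\sqrt{md}$, and $U_l\in\R^{d\times m}$ and $V_l\in\R^{m\times d}$ have independent standard Gaussian entries. We assume $d\ge6$ and call $w=\min(d,m)$ the width;

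\item the \emph{scale} satisfies $0<\lambda\le1$, and we put $T=n\lambda^2$;

\item the \emph{activation} $\sigma$ is Lipschitz and is scaled so that $\E\sigma(G)^2=1$ for $G\sim\mathcal N(0,1)$.
\end{itemize}
Up to a change of units, this is a stack of two-layer perceptron blocks with standard initialization and RMS normalization after each addition.

We call $\sigma$ \emph{expanding} if $\chi:=\E\sigma'(G)^2>1$. By the Gaussian Poincar\'e inequality, this holds for every nonlinear $\sigma$ with $\E\sigma(G)=0$, such as $\tanh$ or a centered ReLU. It also holds for GELU, where $\chi\approx1.07$. The plain ReLU has $\chi=1$. We call $\sigma$ \emph{regular} if it extends holomorphically to a strip around $\R$ with bounded derivative there. Both $\tanh$ and GELU are regular.

We compare $f$ with ReLU networks $g:\R^d\to\R^d$ that have arbitrary real weights, arbitrary skip connections, and an affine output layer. The \emph{depth} $k\ge1$ counts hidden layers. The \emph{size} $s$ counts all units, including inputs. An ensemble of networks of depth at most $k$ is again such a network. The \emph{error} of $g$ is $(\E_x|f(x)-g(x)|^2)^{1/2}$, with $x$ uniform on $[-1,1]^d$. The zero function has error one. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n,d,m,\lambda$.

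\begin{theorem}[The Effective Depth Theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\sigma$ be expanding. There are $\eps_0,c,w_0>0$ such that, if $w\ge w_0$, the following holds with probability at least $1-e^{-cw}$. Every ReLU network of depth $k$, size $s$ and error at most $\eps_0$ satisfies
\[
k\log s\ \ge\ c\,T .
\]
If $\E\sigma(G)=0$, then $\eps_0$ can be any prescribed number in $(0,1)$.
\end{enumerate}
Now let $\sigma$ be regular and $\eps,\delta\in(0,\frac12)$. For a constant $C=C(\sigma)$, each of the following networks of error at most $\eps$ exists with probability at least $1-\delta$:
\begin{enumerate}
\item[(ii)] for any given $\Lambda\ge ndm/(\eps\delta)$, one of depth at most $C(1+T/\log\Lambda)$ and size at most $\Lambda^{Cd}$;
\item[(iii)] one of depth at most $C\big(T+\log\frac1{\eps\delta}\big)$ and size at most $\big(ndm\log\frac1{\eps\delta}\big)^C$.
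\end{enumerate}
\end{theorem}

The competing network may depend on the weights of $f$ in any way. Parts (ii) and (iii) are proved in Appendix~\ref{app:upper}. For part (i), we show that exponentially close inputs end up a constant distance apart. We need an estimate whose finite-width error is proportional to $\lambda^2$, so that it can be iterated through any number of blocks.

Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, so that $\sum\hat\sigma_j^2=1$ and $\sum j\hat\sigma_j^2=\chi$. For $0<\theta<\pi$ and independent standard Gaussians $G,H$, define
\begin{equation}\label{eq:beta}
\beta(\theta)=\frac{\E\Var\big(\sigma(G\cos\theta+H\sin\theta)\,\big|\,G\big)}{\sin^2\theta}
=\sum_{j\ge1}\hat\sigma_j^2\sum_{i=0}^{j-1}\cos^{2i}\theta .
\end{equation}
Then $1-\hat\sigma_0^2\le\beta(\theta)\le\chi$, and $\beta(\theta)\to\chi$ as $\sin\theta\to0$.

\begin{lemma}\label{lem:step}
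Let $\sigma$ be expanding and $\eta\in(0,1)$. There are $c,w_0>0$ such that the following holds for $w\ge w_0$ and $p=cw$. If two unit vectors have angle $\theta\in(0,\pi)$ and their images under one block have angle $\theta_+$, then
\[
\E\,(\sin\theta_+)^{-2p}\le\left(e^{\eta\lambda^2}\,\frac{1+\lambda^2}{1+\lambda^2\beta(\theta)}\right)^{p}(\sin\theta)^{-2p}.
\]
\end{lemma}

\begin{proof}
Call the vectors $z,z'$, and write $\beta=\beta(\theta)$. Put $a=\sigma(Vz)/\sqrt m$ and $y=z+\lambda Ua/\sqrt d$, and define $a',y'$ in the same way. Then
\[
\sin^2\theta_+=\frac{\det\Gram(y,y')}{|y|^2|y'|^2}.
\]
Given $V$, the matrix with columns $y,y'$ has independent Gaussian rows with covariance $(\lambda^2/d)\Gram(a,a')$. Let $\zeta=(6p+3)/d$. By choosing $c$ and then $w_0$, we can make $\zeta$ as small as we wish and have $p\ge1$. H\"older's inequality with three equal exponents and Lemma~\ref{lem:gauss} give
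\[
\E\big[(\sin\theta_+)^{-2p}\,\big|\,V\big]\le
\left(\frac{\big(1+(1+\zeta)\lambda^2|a|^2\big)\big(1+(1+\zeta)\lambda^2|a'|^2\big)}
{\det\big(\Gram(z,z')+(1-\zeta)\lambda^2\Gram(a,a')\big)}\right)^{p}.
\]
Put $t=(1-\zeta)\lambda^2$ and $b=\dist(a',\R a)/\sin\theta$. The denominator is the Gram determinant of $(z,\sqrt t\,a)$ and $(z',\sqrt t\,a')$. It therefore equals
\[
(1+t|a|^2)\min_{r\in\R}\big(|z'-rz|^2+t|a'-ra|^2\big)\ \ge\ (1+t|a|^2)(1+tb^2)\sin^2\theta .
\]
Let $\xi=\max\{0,\,|a|-1,\,|a'|-1,\,\sqrt\beta-b\}$. The function $u\mapsto\log(1+\lambda^2u)$ is increasing and $\lambda^2$-Lipschitz on $[0,\infty)$. Hence
\begin{equation}\label{eq:cond}
\E\big[(\sin\theta_+)^{-2p}\,\big|\,V\big]\le
\left(\frac{1+\lambda^2}{1+\lambda^2\beta}\right)^{p}
e^{Cp\lambda^2(\zeta+\xi+\xi^2)}\,(\sin\theta)^{-2p},
\end{equation}
where $C$ depends only on $\sigma$.

We claim that $\E e^{c_1m\xi^2}\le2$ for some $c_1=c_1(\sigma)>0$. Let $L$ be the Lipschitz constant of $\sigma$. Write $Vz=G$ and $Vz'=G\cos\theta+H\sin\theta$, where now $G,H$ are independent standard Gaussian vectors. The norms $|a|$ and $|a'|$ have mean at most one and are $L/\sqrt m$-Lipschitz in $(G,H)$, so Gaussian concentration controls them.

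Given $G$, the variable $b$ is $L/\sqrt m$-Lipschitz in $H$. The coordinates of $\sigma(Vz')/\sin\theta$ are conditionally independent, with conditional variances $v_i\in[0,L^2]$. Let $\bar v$ be their average. Projecting away one direction removes at most $L^2$ from the trace of their covariance, so $\E[b^2|G]\ge\bar v-L^2/m$. By the Poincar\'e inequality, $\E[b|G]\ge\sqrt{\bar v}-L\sqrt{2/m}$. The $v_i$ are independent with mean $\beta\ge1-\hat\sigma_0^2>0$. Hoeffding's inequality for $\bar v$ and Gaussian concentration in $H$ now prove the claim.

For $\zeta$ small enough, $C(\zeta+\xi+\xi^2)\le\eta/2+C_\eta\xi^2$. Take $c\le c_1/C_\eta$. Jensen's inequality gives
\[
\E e^{p\lambda^2C_\eta\xi^2}\le2^{\,p\lambda^2C_\eta/(c_1m)}\le e^{\eta p\lambda^2/2}
\]
for large $w_0$. Averaging \eqref{eq:cond} over $V$ finishes the proof.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\sigma$ be expanding. There are $\kappa\in(0,1)$ and $\gamma,c,w_0>0$ such that the following holds for $w\ge w_0$. If two unit vectors have angle $\theta_0$ with $\sin^2\theta_0\ge e^{-\gamma T}$, then their angle $\theta_n$ after $n$ blocks satisfies
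\[
\P(\sin^2\theta_n<\kappa)\le e^{-cw}.
\]
If $\E\sigma(G)=0$, then $\kappa\in(0,1)$ can be prescribed.
\end{lemma}

\begin{proof}
By \eqref{eq:beta} there are $\kappa_0\in(0,1)$ and $\beta_0>1$ such that $\beta(\theta)\ge\beta_0$ whenever $\sin^2\theta\le\kappa_0$. If $\hat\sigma_0=0$, any $\kappa_0<1$ works, because then $\beta(\theta)\ge1+(1-\hat\sigma_1^2)\cos^2\theta$ and $\hat\sigma_1^2<1$.

Put $2\gamma=(\beta_0-1)/(\beta_0+1)$, and apply Lemma~\ref{lem:step} with any $0<\eta\le\gamma$. Let $W_l=(\sin\theta_l)^{-2p}$, $u=\hat\sigma_0^2+\eta$ and $t=p\lambda^2$. In conditional expectation, one block multiplies $W_l$ by at most $e^{-\gamma t}$ if $\sin^2\theta_l\le\kappa_0$, and by at most $e^{ut}$ otherwise. Thus
\[
\E W_{l+1}\le e^{-\gamma t}\,\E W_l+(e^{ut}-e^{-\gamma t})\,\kappa_0^{-p}.
\]
By concavity, $1-e^{-(u+\gamma)t}\le(1+u/\gamma)(1-e^{-\gamma t})$. Summing the recursion and using $t\le p$, we obtain
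\[
\E W_n\le e^{-\gamma pT}W_0+(1+u/\gamma)(e^u/\kappa_0)^p\le(2+u/\gamma)(e^u/\kappa_0)^p.
\]
With $\kappa=\kappa_0e^{-u-\eta}$, Markov's inequality gives $\P(\sin^2\theta_n<\kappa)\le(2+u/\gamma)e^{-\eta p}$. This has the required form. If $\hat\sigma_0=0$, then $\kappa=\kappa_0e^{-2\eta}$ can be made arbitrarily close to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\alpha\in(0,1/6]$ and an integer $M\ge3$, and let $J=\lfloor\alpha e^{\gamma T/2}/(Md)\rfloor$. If $s^k>\alpha J$, then $s\ge d$ gives $e^{\gamma T/2}\le Cs^{k+1}$, and so $k\log s\ge cT$. It remains to bound from below the error of all networks with $s^k\le\alpha J$. We may assume $J\ge1$.

Cut each segment of the cube parallel to the first axis into $J$ equal cells. Choose a segment and a cell uniformly. In that cell choose a progression $x^1,\dots,x^M$ with spacing $2/(JM)$ and uniform offset. A uniformly chosen member of this progression is uniform in the cube.

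With probability $1-\alpha$, the second coordinate of the progression has absolute value at least $\alpha$. In that case any two of its points have an angle with
\[
\sin\theta_0=\frac{|x^i\wedge x^j|}{|x^i||x^j|}\ge\frac{2\alpha}{JMd}\ge e^{-\gamma T/2}.
\]
Call a progression \emph{separated} if all angles between the vectors $z^i=f(x^i)$ have squared sine at least $\kappa$. By Lemma~\ref{lem:sep} and Markov's inequality, at least a fraction $1-2\alpha$ of progressions are separated, except on a set of weights of probability at most $M^2e^{-cw}/\alpha$. This event does not involve $g$. Fix weights for which it holds.

On a line, each hidden layer of $g$ splits each existing linear piece into at most $s$ pieces. So at most $s^k\le\alpha J$ cells of each segment contain a breakpoint in their interior. Hence at least a fraction $1-3\alpha$ of progressions are separated and lie in a cell where $g$ is affine. Consider such a progression, and put $e^i=z^i-g(x^i)$.

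In general, take $M=3$ and $\alpha=1/6$. The second difference of $g$ vanishes, and $1-\cos\theta\ge\frac12\sin^2\theta$. Therefore
\[
|e^1-2e^2+e^3|\ge\langle2z^2-z^1-z^3,z^2\rangle\ge\kappa .
\]
By Cauchy--Schwarz, $\frac13\sum|e^i|^2\ge\kappa^2/18$. The squared error of $g$ is thus at least $\kappa^2/36$.

If $\E\sigma(G)=0$, take $M=\lceil1/\alpha\rceil$ and $\kappa=1-\alpha^2$. The Gram matrix of the $z^i$ has trace $M$ and operator norm at most $1+M\alpha$. Affine sequences form a two-dimensional subspace of $\R^M$, so
\[
\frac1M\sum_i|e^i|^2\ge1-\frac{2(1+M\alpha)}M\ge1-4\alpha .
\]
The squared error is at least $(1-3\alpha)(1-4\alpha)$, which exceeds $\eps_0^2$ for small $\alpha$.
\end{proof}

\subsection{Interpretation and the length of the paths}

Theorem~\ref{thm:main} limits the size of an ensemble and allows its members to use all the weights of $f$. The unraveled view does the opposite. It allows any number of members, but each one passes through only a few blocks. Define a \emph{path ensemble of order $k$} to be a sum
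\[
g(x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le k}g_S\big(x;(U_l,V_l)_{l\in S}\big),
\]
where the $g_S$ are arbitrary square-integrable functions that may depend on $n$ and $\lambda$. This includes sums over paths of length at most $k$, the Taylor expansion in $\lambda$ through order $k$, and every reweighting of these. Let $K(\eps)$ be the least order that achieves $\E|f-g|^2\le\eps^2$, where the expectation is now over the input and the weights.

\begin{theorem}[Path length]\label{thm:paths}
Let $\sigma$ be expanding. There are $\eps_1,c,C,w_0>0$ such that, for $w\ge w_0$ and $0<\eps\le\eps_1$,
\[
c\min\{e^{cT},\,n\}-1\ \le\ K(\eps)\ \le\ \min\{e^{CT}/\eps^2,\,n\}.
\]
\end{theorem}

\begin{proof}
Let $f=\sum_Sf_S$ be the orthogonal Hoeffding decomposition of $f$ with respect to the $n$ independent blocks \citep{efron1981}, and put $\pi_S=\E|f_S|^2$. Then $\sum_S\pi_S=1$, and the least squared error of order $k$ is $\sum_{|S|>k}\pi_S$. If $f^I$ is obtained by resampling the blocks in a set $I$, then
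\begin{equation}\label{eq:influence}
\tfrac12\E|f-f^I|^2=\sum_{S\cap I\ne\emptyset}\pi_S .
\end{equation}

\emph{Upper bound.} By Lemma~\ref{lem:increment}, resampling one block changes its output by at most $C\lambda^2$ in mean square, and the later blocks amplify this by at most $e^{CT}$. Summing \eqref{eq:influence} over singletons gives $\sum|S|\pi_S\le CTe^{CT}\le e^{2CT}$. Markov's inequality gives the first bound, and order $n$ is exact.

\emph{Lower bound.} Start two trajectories at the same point $z_0$, and run them through $\ell\ge1$ independently drawn blocks each. Let $\theta$ be their final angle and $t=\min(\ell\lambda^2,1)$. By rotation invariance,
\[
\E\big[z_lz_l^\top-I/d\,\big|\,z_{l-1}\big]=\nu\,\big(z_{l-1}z_{l-1}^\top-I/d\big),
\]
where $(1-\nu)(1-1/d)$ is the mean squared sine of the angle of one step. If $F^\perp$ is the part of the branch orthogonal to its input, this mean is at least $\lambda^2\,\E\big[|F^\perp|^2/(1+|F|)^2\big]\ge c\lambda^2$. Also $\nu\ge-1/(d-1)$. Thus $|\nu|\le1-c\lambda^2$, and independence gives
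\[
\E\sin^2\theta=(1-1/d)(1-\nu^{2\ell})\ge ct .
\]
Lemma~\ref{lem:increment} and Burkholder's inequality give $\E|z_\ell-z_0|^4\le Ct^2$, and hence $\E\sin^4\theta\le Ct^2$. By the Paley--Zygmund inequality there is $c_2\in(0,1)$ with
\begin{equation}\label{eq:kick}
\P(\sin^2\theta\ge c_2t)\ge c_2 .
\end{equation}

Take $\gamma,\kappa$ from Lemma~\ref{lem:sep}, and let $R=\lfloor\frac{c_2}4\min\{e^{\gamma T/2},n\}\rfloor$. We may assume $T\ge1$ and $R\ge1$, since otherwise the claim is trivial for small $c$. Choose disjoint intervals $I_1,\dots,I_R$ of $\ell=\lfloor n/(2R)\rfloor$ blocks in the first half of the network. Then $t\ge1/(4R)$, so $c_2t\ge e^{-\gamma T/2}$.

At least $n/2$ common blocks follow each interval. By \eqref{eq:kick} and Lemma~\ref{lem:sep}, for large $w_0$,
\[
\tfrac12\E|f-f^{I_j}|^2\ge c_3:=c_2\kappa/4\qquad\text{for every }j.
\]
A set of size at most $k$ meets at most $k$ of the intervals. Averaging \eqref{eq:influence} over $j$ gives $c_3\le k/R+\sum_{|S|>k}\pi_S$. With $\eps_1^2=c_3/2$, we conclude that $K(\eps)\ge c_3R/2$.
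\end{proof}

If each path through $k$ blocks had squared size $\lambda^{2k}$, the binomial weights $\binom nk\lambda^{2k}$ would put the typical path length at order $T$. Theorem~\ref{thm:paths} shows that this count is exponentially too small for $1\ll T\lesssim\log n$. Since depth $O(T)$ still suffices in that range, sharing intermediate computations is exponentially more efficient than unraveling them.

\section{The impact of scale and normalization}

We now read the theorems as statements about architecture. In this section $\sigma$ is expanding and regular, and $w\ge w_0$.

\subsection{The impact of $\lambda$ on depth and ensemble size}
\label{sec:scale}

Fix $\delta\in(0,\frac12)$ and a sufficiently small accuracy $\eps$. For widths polynomial in $n$, the \emph{effective depth} is the least depth of a ReLU network with error at most $\eps$ and size at most $n^A$, where $A$ is any sufficiently large constant.

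\begin{corollary}\label{cor:scale}
Each of the following holds with probability at least $1-\delta-e^{-cw}$.
\begin{enumerate}
\item[(a)] If $d,m$ are polynomial in $n$, the effective depth is $\Omega(n\lambda^2/\log n)$ and $O(1+n\lambda^2)$. For $\lambda=n^{-b}$ with $b\ge0$, it is $n^{\max(1-2b,\,0)+o(1)}$.
\item[(b)] If $d,m$ are fixed, the effective depth is $\Theta(1+n\lambda^2/\log n)$.
\item[(c)] If $d,m$ are fixed and $k$ is any given depth above a constant, the least total size $s_k$ of an ensemble of depth $k$ and error at most $\eps$ satisfies
\[
c\,n\lambda^2/k\ \le\ \log s_k\ \le\ C\,(n\lambda^2/k+\log n).
\]
\end{enumerate}
In (b) and (c), the constants in the upper bounds may depend on $d$ and $m$.
\end{corollary}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:main}(i). For (a), use part (iii). For (b), use part (ii) with $\Lambda=ndm/(\eps\delta)$. For (c), use part (ii) with $\Lambda=\max\{e^{2CT/k},\,ndm/(\eps\delta)\}$ and $k\ge2C$.
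\end{proof}

Part (c) gives the rate at which depth can be exchanged for ensemble size. At fixed $\lambda$ and fixed member depth, $n$ is proportional to the \emph{logarithm} of the size of the ensemble. At $\lambda=O(1/\sqrt n)$, on the other hand, both the effective depth and the path length stay bounded however many blocks are added.

The lower bound also survives adversarial changes of the weights.

\begin{corollary}\label{cor:robust}
With probability at least $1-e^{-cw}$, the conclusion of Theorem~\ref{thm:main}(i) holds simultaneously for all weights within Euclidean distance $c\sqrt w$ of the initialization.
\end{corollary}

\begin{proof}
The exceptional set in the proof of Theorem~\ref{thm:main}(i) has Gaussian measure at most $\P(G\le-c'\sqrt w)$ for some $c'>0$. By Gaussian isoperimetry, its neighborhood of radius $c'\sqrt w/2$ has measure at most $\P(G\le-c'\sqrt w/2)$.
\end{proof}

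\subsection{The impact of where the normalization is placed}
\label{sec:pre}

Consider the pre-normalized network with the same branches:
\[
z_0=N(x),\qquad z_l=z_{l-1}+\lambda F_l(N(z_{l-1})),\qquad f_{\rm pre}(x)=N(z_n).
\]

\begin{theorem}\label{thm:pre}
Let $\eps,\delta\in(0,\frac12)$ and $w\ge C\log\frac n{\eps\delta}$. With probability at least $1-\delta$, some ReLU network of size at most $\big(ndm\log\frac1{\eps\delta}\big)^C$ and depth at most
\[
C\Big(\log(1+n\lambda^2)+\log\frac1{\eps\delta}\Big)
\]
approximates $f_{\rm pre}$ with error at most $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:pre}. Take $\lambda=1$ and $d=m=n$. The same random weights then give effective depth $\Omega(n/\log n)$ when normalization follows each addition, and $O(\log n)$ when it precedes each branch.

\section{Conclusion}

A typical normalized residual network is an ensemble of short paths exactly when $n\lambda^2$ is bounded. Beyond that point, the required path length grows exponentially in $n\lambda^2$. The required depth of an arbitrary ReLU network of polynomial size grows linearly in $n\lambda^2$, up to a logarithm that we determine at fixed width. In particular, an unscaled post-normalized network needs nearly all of its depth.

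Three questions are left open. Our results concern initialization and the neighborhood in Corollary~\ref{cor:robust}, so they do not determine the effective depth after long training. The lower bounds exclude the borderline case $\chi=1$, which contains the plain ReLU. Finally, at polynomial width a factor $\log n$ separates our two bounds on depth.

\appendix

\section{Moment estimates}
\label{app:moments}

\begin{lemma}\label{lem:gauss}
Let $Y$ be a $d\times2$ matrix with independent Gaussian rows of common covariance $\Gamma$, and with mean $Y_0$ of rank two. If $q\ge1$ and $d>2q+3$, then for $i=1,2$,
\begin{align*}
\E\det(Y^\top Y)^{-q}&\le\det\big(Y_0^\top Y_0+(d-2q-3)\Gamma\big)^{-q},\\
\E|Ye_i|^{2q}&\le\big(|Y_0e_i|^2+(d+2q-2)\Gamma_{ii}\big)^{q}.
\end{align*}
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume $\Gamma\succ0$. Let $Y_t=Y_0+B_t\Gamma^{1/2}$ for a matrix Brownian motion $B_t$. For $t<1$ put
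\[
A=Y_t^\top Y_t,\qquad S=A+(d-2q-3)(1-t)\Gamma,\qquad h=\tr(S^{-1}\Gamma).
\]
By It\^o's formula and $A\preceq S$, the drift of $\log\det S$ is
\[
(2q+3)h-\tr(S^{-1}AS^{-1}\Gamma)-\tr(S^{-1}A)\,h\ \ge\ 2qh .
\]
Its quadratic variation grows at rate $4\tr(S^{-1}AS^{-1}\Gamma)\le4h$. Hence $(\det S)^{-q}$ is a nonnegative local supermartingale. Fatou's lemma as $t\to1$ gives the first bound.

Similarly, $Z=|Y_te_i|^2+(d+2q-2)(1-t)\Gamma_{ii}$ has drift $-(2q-2)\Gamma_{ii}$ and quadratic variation rate at most $4\Gamma_{ii}Z$. So $Z^q$ is a nonnegative local supermartingale, which gives the second bound.
\end{proof}

Below, $\|X\|_q=(\E|X|^q)^{1/q}$.

\begin{lemma}\label{lem:increment}
For one block and unit vectors $z,z'$, let $y=z+\lambda F(z)$ and $\Delta(z)=\Phi(z)-z$. Then $\E|y|^{-4}\le1$, and
\[
\|\Delta(z)\|_4\le C\lambda,\qquad \E\Delta(z)=-\mu z,\qquad \|\Delta(z)-\Delta(z')\|_2\le C\lambda|z-z'|,
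\]
where $\mu\in[0,C\lambda^2]$ does not depend on $z$. Consequently,
\[
\E|\Phi(z)-\Phi(z')|^2\le(1+C\lambda^2)|z-z'|^2 .
\]
\end{lemma}

\begin{proof}
Given $V$, the vector $y$ is a spherical Gaussian centered at $z$. The function $|y|^{-4}$ is superharmonic for $d\ge6$, which gives the first claim. Conditioning on $V$ also shows that $\|F(z)\|_4$ and $\|F'(z)e\|_4$ are at most $C$ for unit vectors $e$. The bound on $\|\Delta\|_4$ follows from $|\Delta|\le2\lambda|F|$. Rotation invariance gives $\E\Delta=-\mu z$, and $\mu=\frac12\E|\Delta|^2$ because $\Phi(z)$ is a unit vector.

Let $e$ be a unit tangent vector at $z$, and let $P$ be the projection onto $y^\perp$. Both $|Pe-e|$ and $\big||y|^{-1}-1\big|$ are at most $\lambda|F|/|y|$. Therefore
\[
|\Delta'(z)e|=\left|\frac{P(e+\lambda F'(z)e)}{|y|}-e\right|\le\lambda\,\frac{2|F(z)|+|F'(z)e|}{|y|},
\]
which has $L^2$ norm at most $C\lambda$. Along the shortest arc from $z$ to $z'$, the map $y$ is Lipschitz and $\int|y|^{-4}<\infty$ almost surely. So $y$ has no zero on the arc, and we may integrate the derivative. The last claim follows by expanding the square.
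\end{proof}

\section{Shallow approximations}
\label{app:upper}

In each construction we bound the squared error, averaged over inputs and weights, by $\eps^2\delta$. Markov's inequality then gives the stated probability. We always clip the output coordinates to $[-1,1]$, so the pointwise error is at most $2\sqrt d$.

\subsection{Arithmetic with ReLU networks}
\label{app:arith}

We use the following published result \citep{reif1992,hesse2002}. Iterated addition, iterated multiplication, comparison and division of binary integers have threshold circuits of constant depth and size polynomial in the total input length.

A threshold gate with integer argument $t$ equals $\max(t+1,0)-\max(t,0)$, so these circuits are ReLU networks. A table can be read in constant depth, with size polynomial in its length. Consequently, a stored Taylor polynomial can be selected and evaluated in constant depth. This computes a regular $\sigma$ on $[-R,R]$ to $B$ bits with size polynomial in $R$ and $B$. It also computes square roots, after scaling the argument into $[1,4]$.

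The input is converted to binary as follows. For $u\in[0,1]$, a sum of $2^q-1$ steep ramps gives the digit $\lfloor2^qu\rfloor$, and other linear combinations of the same ramps give its bits. We repeat with the remainder $2^qu-\lfloor2^qu\rfloor$. This extracts $B$ bits of every coordinate in depth $O(1+B/q)$ and size $O(dB2^q)$. The result is exact outside a set of inputs whose measure can be made arbitrarily small by steepening the ramps. From $O(B+\log d)$ bits per coordinate we compute $N(x)$ to accuracy $2^{-B}$ whenever $|x|\ge2^{-B}$.

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

The following lemma evaluates all blocks in parallel. Independence makes the number of rounds depend on $\sum\lambda_l^2$, where a deterministic estimate would give $\sum\lambda_l$.

\begin{lemma}\label{lem:picard}
Let $(\Delta_l,\tilde\Delta_l)$, $1\le l\le n$, be independent pairs of random maps on $\R^d$, independent of $(z_0,\tilde z_0)$. Suppose that $\|\tilde z_0-z_0\|_2\le\tau$ and that, for all $z,z'$,
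\begin{gather*}
\|\Delta_l(z)-\Delta_l(z')\|_2\le L\lambda_l|z-z'|,\qquad
|\E\Delta_l(z)-\E\Delta_l(z')|\le L\lambda_l^2|z-z'|,\\
\|\tilde\Delta_l(z)-\Delta_l(z)\|_2\le\tau .
\end{gather*}
Define $z_l=z_{l-1}+\Delta_l(z_{l-1})$, $z_l^0=0$ and $z_l^{j+1}=\tilde z_0+\sum_{i\le l}\tilde\Delta_i(z^j_{i-1})$. With $T_l=\sum_{i\le l}\lambda_i^2$ and a constant $A=A(L)$,
\[
\|z_n^j-z_n\|_2\le e^{AT_n}\Big(2^{-j}\max_l\|z_l\|_2+4n\tau\Big).
\]
\end{lemma}

\begin{proof}
Let $E_j=\max_le^{-AT_l}\|z^j_l-z_l\|_2$. Both $z^j_{i-1}$ and $z_{i-1}$ depend only on the initial data and the first $i-1$ pairs. Split $\Delta_i(z^j_{i-1})-\Delta_i(z_{i-1})$ into its conditional mean and a martingale difference. The martingale differences are orthogonal, so
\begin{align*}
\|z^{j+1}_l-z_l\|_2
&\le LE_j\Big[\Big(\sum_{i\le l}\lambda_i^2e^{2AT_{i-1}}\Big)^{1/2}+\sum_{i\le l}\lambda_i^2e^{AT_{i-1}}\Big]+2n\tau\\
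&\le LE_je^{AT_l}\big((2A)^{-1/2}+A^{-1}\big)+2n\tau .
\end{align*}
For large $A$ this gives $E_{j+1}\le E_j/2+2n\tau$, and the claim follows.
\end{proof}

Extend the increment of block $l$ from the sphere to $\R^d$ by $\Delta_l(z)=\min(|z|,1)\,\Delta_l(N(z))$. By Lemma~\ref{lem:increment}, it satisfies the two Lipschitz conditions with $\lambda_l=\lambda$.

Define $\tilde\Delta_l$ as follows. If some weight of the block exceeds $Bdm$ in absolute value, set $\tilde\Delta_l=0$. This has probability at most $2^{-4B}$. Otherwise evaluate the formula for $\Delta_l$ with polynomially many bits, clipping the coordinates of $\Delta_l(N(z))$ to $[-2,2]$. The error is $O(\sqrt d\,2^{-B})$ unless the vector $y$ normalized by the block has $|y|<2^{-B}$. By Lemma~\ref{lem:increment}, that also has probability at most $2^{-4B}$. Together with the input conversion, this gives $\tau\le C\sqrt d\,2^{-B}$.

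Take $B=\lceil C(T+\log\frac{ndm}{\eps\delta})\rceil$ and $j=\lceil C(T+\log\frac1{\eps\delta})\rceil$. Lemma~\ref{lem:picard} bounds the mean squared error by $\eps^2\delta$. Each round has constant depth and size polynomial in $n,d,m,B$. Extracting the input with $q=\lceil\log_2(ndm)\rceil$ adds depth $O(1+B/q)=O(j)$. Since $T\le n$, the size is as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Divide the blocks into at most $1+2T/\log\Lambda$ consecutive groups, each containing at most $(\log\Lambda)/\lambda^2$ blocks. We evaluate each group in constant depth. Regard $\Phi_l$ as a map on $\R^d$ through \eqref{eq:net}. Let $z_l$ be the true trajectory, let $y_l=z_{l-1}+\lambda F_l(z_{l-1})$, and let $J_{l,i}$ be the Jacobian of $\Phi_l\circ\dots\circ\Phi_{i+1}$ at $z_i$.

\emph{A good event.} Except with probability $5\Lambda^{-3}$ over inputs and weights, all of the following hold:
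\begin{itemize}
\item the bit extraction is exact, and $|x|\ge1/\Lambda$;
\item all weights are at most $\Lambda$ in absolute value, and $|y_l|\ge1/\Lambda$ for all $l$;
\item $\|J_{l,i}\|\le\Lambda^{C_1}$ whenever blocks $i+1,\dots,l$ lie in one group.
\end{itemize}
The bound on $y_l$ follows from $\E|y_l|^{-4}\le1$. For the last item, the first factor of $J_{l,i}$ has norm at most $\Lambda^C$ by the second item, and its range is tangent to the sphere. By Lemma~\ref{lem:increment} and Fatou's lemma, each later factor multiplies the mean squared length of a tangent vector by at most $1+C\lambda^2$. The product of these factors within a group is at most $\Lambda^C$. Markov's inequality and a union bound over $i$, $l$ and a tangent basis give the claim. The complement of this event contributes at most $20d\Lambda^{-3}\le\eps^2\delta/2$ to the mean squared error.

\emph{Analytic continuation.} On the good event, each $\Phi_l$ extends holomorphically to the complex ball of radius $\Lambda^{-C}$ about $z_{l-1}$, using $N(y)=y/\sqrt{y^\top y}$. The extension is bounded by $2$. By Cauchy's estimates, its first-order Taylor remainder at a displacement $h$ in half of that ball is at most $\Lambda^{C_2}|h|^2$. Number the blocks of a group from one. A complex perturbation $h_0$ of its input produces perturbations $h_l$ with
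\[
|h_l|\le\Lambda^{C_1}|h_0|+\Lambda^{C_1+C_2}\sum_{i<l}|h_i|^2 .
\]
Let $r=\Lambda^{-C_3}$ with $C_3$ large. By induction, $|h_0|\le r$ implies $|h_l|\le2\Lambda^{C_1}|h_0|$ for all $l$, so the perturbations stay inside these balls. Thus the map of the group is holomorphic and bounded by $2$ within distance $r$ of its true input. It amplifies an input error by at most $2\Lambda^{C_1}$.

\emph{Evaluation.} Let $\rho$ be a power of two between $r/(8d)$ and $r/(4d)$. Take a grid of spacing $\rho/4$ in $[-2,2]^d$. At each grid point, store the Taylor polynomial of degree $D$ of the group, provided the group is holomorphic and bounded by $2$ on the polydisc of radius $\rho$ about that point. Otherwise store zero. This table does not depend on $x$.

Suppose the computed input is within $r/4$ of the true input. Then the polydisc about its nearest grid point lies in the ball found above. By Cauchy's estimates, the truncation error is at most
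\[
2\sum_{a\in\mathbb N^d,\ |a|>D}4^{-|a|}\le2^{d+1-D}.
\]
So $D=B+d+2$ and $B+O(d\log(D+1))$ bits per coefficient give accuracy $2^{-B}$.

The total amplification over all groups is $e^{O(T+\log\Lambda)}$. Taking $B=\lceil C(T+\log\Lambda)\rceil$ therefore keeps every error below $\min(r/4,\eps\sqrt\delta/2)$, by induction over the groups. Since $B\le C\Lambda$, the numbers of grid points and monomials are both $\Lambda^{O(d)}$. By Appendix~\ref{app:arith}, each group takes constant depth and size $\Lambda^{O(d)}$. Extracting the input with $q=\lceil\log_2\Lambda\rceil$ takes depth $O(1+T/\log\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:pre}}
\label{app:pre}

Let $r_l^2=1+l\lambda^2$. Write $F_l$ for $F_l(N(z_{l-1}))$, and put $a_l=\sigma(V_lN(z_{l-1}))/\sqrt m$. Then
\[
|z_l|^2=1+\sum_{i\le l}\lambda^2|F_i|^2+\sum_{i\le l}2\lambda\langle z_{i-1},F_i\rangle .
\]
By Gaussian concentration, $|a_i|^2\le2$ and $\big||F_i|^2-1\big|\le1/4$ for all $i$, except with probability $Cne^{-cw}$.

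Let $M_l$ be the last sum, restricted to those $i$ with $|z_{i-1}|^2\le2r_{i-1}^2$ and $|a_i|^2\le2$. Its terms are conditionally centered Gaussians of variance at most $16\lambda^2r_l^2/d$. Hence $\P(|M_l|>r_l^2/4)\le2e^{-d/512}$. Outside these events, induction on $l$ gives $\big||z_l|^2-r_l^2\big|\le r_l^2/2$ for all $l$.

So, except with probability $Cne^{-cw}$, the network agrees with the recursion whose increments are
\[
\Delta_l(z)=\lambda F_l\big(z/\max(|z|,r_{l-1}/2)\big).
\]
These have mean zero and satisfy the Lipschitz conditions of Lemma~\ref{lem:picard} with $\lambda_l=\lambda/r_{l-1}$. Moreover,
\[
\sum_l\lambda_l^2\le1+\log(1+n\lambda^2),
\]
and the states of this recursion have $L^2$ norm at most $Cr_n$.

Implement the increments as in the proof of part (iii). Large weights are now handled by Cauchy--Schwarz and the fourth moment of $F_l$. After $O\big(\log(1+n\lambda^2)+\log\frac1{\eps\delta}\big)$ rounds, apply the $2$-Lipschitz map $z\mapsto z/\max(|z|,r_n/2)$, whose values lie in the unit ball. The mean squared error is at most $\eps^2\delta/2+Cne^{-cw}\le\eps^2\delta$. \qed

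\end{document}
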